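# Learning Random and Semirandom DNF of Any Width Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a random monotone DNF with $m$ terms of width $k$ can be learned exactly from uniform examples in time polynomial in $n$, $2^k$ and $1/p$, where $p$ is the probability of a negative example. There is no restriction on $n$, $k$ or $m$, and every learner needs $\Omega(2^k+1/p)$ examples when $m\le\frac12\binom nk$. Earlier algorithms were for width $O(\log n)$. The result comes from a theorem that asks for much less randomness. Suppose each term of a DNF, monotone or not, is separated from the others on a $\gamma$ fraction of the inputs. Then the formula is exactly learnable in time $\mathrm{poly}(n,1/\gamma)$ once each term has $O(\log(1/\gamma))$ bits of min-entropy given the other terms.

## 1 Introduction

Adding a term $t$ to a formula $g$ moves the Fourier coefficient of every subset of the variables of $t$ by the same absolute amount. A learner can try to follow these coefficients to $t$, one variable at a time. The danger is that $g$ cancels them. We say that $g$ *hides* $t$ if, at some subset of the variables of $t$, the coefficient of $g\vee t$ and all $n$ neighboring coefficients are close to zero.

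The strength of the signal is measured by the *margin* of $t$ over $g$. For monotone formulas this is the probability that $t$ is true and $g$ is false. Section 2 gives both definitions in full. Our results rest on the following fact.

**Theorem (Few terms can be hidden).** *Every Boolean function $g$ hides at most $2/\gamma^2$ of the terms that have margin at least $\gamma$ over it.*

The bound does not depend on $n$, and it assumes nothing about $g$. We apply it to each term of the target, with $g$ the OR of the other terms. A term that is hard to guess from the others is unlikely to be among the few that they hide. The learner therefore obtains a short list containing every term. From the list it builds an approximation to the target, and from the approximation it reads off the exact terms.

### 1.1 Motivation and Past Work

The problem of learning DNF goes back to Valiant [17]. For arbitrary targets and uniform examples, the known algorithms are either quasipolynomial, like those of Verbeurgt [18] and Feldman [5], or restricted to few terms, like that of Servedio [15]. No polynomial statistical query algorithm exists for DNF [2]. Foroughmand-Araabi and Goliaei [7] recently proved the same for monotone DNF.

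Aizenstein and Pitt [1] suggested random targets instead. Jackson and Servedio [11] learned random monotone DNF with $n^{2-\epsilon}$ terms. Jackson, Lee, Servedio and Wan [10] reached any polynomial number of terms of logarithmic width. Independently, Sellie [13] learned random monotone DNF exactly for $k=c\log n$ and $m=O(2^k\log\log n)$, and she later allowed negated variables [14]. These are the closest results to ours, and the strongest that we know for this problem. Their proofs need the whole formula to be free of large overlaps. Feng, Yang, Yu and Zhang [6] study a different regime, constant-width CNF learned from random solutions, and their algorithm enumerates all clauses.

We reuse several ideas. Detecting subsets of terms by Fourier coefficients is from [10, 13], and the quantity $\Upsilon$ below is adapted from [13]. Growing sets one variable at a time appears in [13] and in Kalai, Samorodnitsky and Teng [12], who prevent cancellation by perturbing the distribution of examples. Our intermediate hypothesis comes from greedy covering and Occam's razor [3, 9]. The main new ingredient is the bound on hidden terms, which takes the place of the analysis of overlaps.

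Our first theorem removes every restriction on the parameters in Sellie's model.

**Theorem 1.** *Let $1\le k\le n$, $m\ge1$ and $0<\delta<1$. Let $f$ be the OR of $m$ independent, uniformly random monotone terms of width $k$, and let $p=\Pr_{f,x}[f(x)=0]$.*

*(a) With probability at least $1-\delta$, the set of terms of $f$ can be found from uniform examples in time $(n2^k/(p\delta))^{O(1)}$. The exponent is an absolute constant.*

*(b) If $m\le\frac12\binom nk$, every learner that identifies the function $f$ with probability at least $3/4$ needs at least $\frac14\max\{2^k,1/p\}$ examples.*

Throughout the range of (b), the running time is thus polynomial in $n$ and in the number of examples needed by a computationally unbounded learner.

The second theorem drops uniformity, independence, monotonicity and equal widths. The margin of a formula is the least margin of a term over the OR of the others. For random terms $t_1,\dots,t_m$, put
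$$\rho_j=\mathbf E\Big[\max_\tau\Pr[t_j=\tau\mid (t_l)_{l\ne j}]\Big],\qquad \rho=\sum_j\rho_j .$$
Then $\log(1/\rho_j)$ is the average min-entropy [4] of $t_j$ given the other terms.

**Theorem 2.** *Let the terms of $f=t_1\vee\dots\vee t_m$ have any joint distribution, with negations allowed. Given $\gamma$ and $\delta$, Algorithm* **Learn DNF** *with $d=0$ uses $\tilde O(\gamma^{-2})$ examples and $\tilde O(n^3\gamma^{-4})$ time, and*
$$\Pr\big[f\text{ has margin at least }\gamma\text{ and the output is not }\{t_1,\dots,t_m\}\big]\le\delta+2\rho/\gamma^2 .$$

Margin $\gamma$ forces $m\le1/\gamma$. So $3\log(1/\gamma)+\log(2/\delta)$ bits per term make the failure probability at most $2\delta$. In the setting of [13] this is $O(\log n)$ bits, whereas a uniformly random term has $\Theta(\log^2n)$. Section 4.5 shows that with any constant below $1$ in place of $3$, the problem is as hard as its worst case.

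The randomness may also be confined to a few literals of each term.

**Theorem 3.** *In Theorem 2, suppose each $t_j$ consists of an arbitrary fixed term $b_j$, unknown to the learner, and at most $d$ further literals. Then* **Learn DNF** *with parameter $d$ runs in time $\tilde O((n+1)^{\max\{3,d+1\}}\gamma^{-4})$, and the probability in Theorem 2 is at most $\delta+\rho\log(1/\gamma)$.*

For example, take any $n^c$ terms. Independently give each one $d=\lfloor c\rfloor+1$ more variables, chosen uniformly from a pool of at least $n/2$ variables outside it. Then $\rho=n^{-\Omega(1)}$, so the result is exactly learnable in polynomial time if its margin is $1/\mathrm{poly}(n)$. That margin is automatic if the $b_j$ are the minimal terms of any monotone function of $O(\log n)$ variables and the pool avoids those variables. Such terms can overlap almost completely.

For moderate widths we get explicit exponents. We can also let the widths vary, a direction raised in [13].

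**Corollary 4.** *Fix $A\ge1$, and let $k=k(n)\to\infty$ with $k\le\sqrt n$. Let the terms be independent, with prescribed widths $k_j\in[k/A,k]$. Let each be uniform among the monotone terms, or among all terms, of its width. Put $\lambda=\sum_j2^{-k_j}$.*

*(a) If $\lambda\le Ak$, the terms can be found with probability $1-o(1)$ in time $2^{O(k)}n^3\,\mathrm{polylog}(n)$.*

*(b) If $\lambda=o(k)$, then $2^{(2+o(1))k}\mathrm{polylog}(n)$ examples and $2^{(4+o(1))k}n^3\,\mathrm{polylog}(n)$ time suffice.*

*(c) For $m\le\frac12\binom nk$ monotone terms of a common width $k=\Theta(\log n)$, exact learning in time $\mathrm{poly}(n)$ is possible if and only if $m=O(2^k\log n)$.*

For $k=c\log n$ and $m=n^c$, part (b) lowers the number of examples from $n^{3c+3+o(1)}$ in [13] to $n^{2c+o(1)}$. It lowers the time from $n^{4c+4+o(1)}$ to $n^{4c+3+o(1)}$. At Talagrand's parameters $k=\sqrt n$ and $m=2^k$ [16], the time is polynomial in the size of the formula.

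### 1.2 Our Model and Random Formulas

The formula is drawn once. The learner then receives independent examples $(x,f(x))$ with $x$ uniform in $\{0,1\}^n$, and it makes no queries. Success probabilities are over the formula, the examples and the learner's coins.

In Theorems 2 and 3 the learner does not know the distribution of the terms. In Theorem 1 it knows $n$, $k$, $\delta$ and, to within a factor of two, the number
$$p=2^{-n}\sum_{a=0}^n\binom na(1-\pi_a)^m,\qquad \pi_a=\binom ak\Big/\binom nk. \tag{1}$$

## 2 Notation and Definitions

We write $\log$ for the base-two logarithm, and $\tilde O$ hides powers of $\Lambda=\log(2n/(\gamma\delta))$. The point $x^i$ is $x$ with bit $i$ flipped. Let $\chi_i(x)=2x_i-1$, $\chi_s=\prod_{i\in s}\chi_i$ and $\hat F(s)=\mathbf E[F\chi_s]$. Boolean functions take values in $\{0,1\}$, so Parseval's identity gives $\sum_s\hat F(s)^2\le1$.

A literal $(i,\sigma)$, where $\sigma=\pm1$, is true when $\chi_i(x)=\sigma$. A term $t$ is a set of literals on distinct variables, and $V(t)$ is its set of variables. A formula is a list $t_1,\dots,t_m$ of terms, and $g_j=\bigvee_{l\ne j}t_l$. Throughout, $0<\gamma\le1/2$ and
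$$w=\lfloor\log(1/\gamma)\rfloor,\qquad\theta=\frac{\gamma}{2(w+1)}\le\frac\gamma4 .$$

**Definition 5.** *The margin of a term $t$ over a Boolean function $g$ is*
$$\Pr_x\big[t(x)=1,\ g(x)=0,\ \text{and }g(x^i)=0\text{ for all }i\in V(t)\big].$$
*The margin of $f$ is the minimum over $j$ of the margin of $t_j$ over $g_j$.*

When $t$ and $g$ are monotone, the third condition follows from the first two.

**Observation 6.** *A term of margin at least $\gamma$ has width at most $w$. If $f$ has margin at least $\gamma$, then $m\le1/\gamma$ and no term of $f$ contains another.*

**Proof:** The margin of $t$ is at most $2^{-|t|}$. The events in Definition 5 are disjoint for different terms of $f$. If $t_l\subseteq t_j$ with $l\ne j$, then $t_j$ has margin zero. □

**Definition 7.** *Let*
$$J_s(F)=\max\Big\{|\hat F(s)|,\ \max_i|\hat F(s\triangle\{i\})|\Big\}.$$

- *The set $s$ is* quiet *for $F$ if $J_s(F)<\theta$.*
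- *The set $s$ is* reachable *for $F$ if $|s|\le w$ and its elements can be ordered so that no nonempty initial segment is quiet for $F$.*
- *The function $g$* hides *$t$ if $t$ has margin at least $\gamma$ over $g$ and some $s\subseteq V(t)$ is quiet for $g\vee t$.*

**Definition 8.** *When $F(x)=1$, let $\mathrm{Sens}_F(x)$ be the set of literals $(i,\chi_i(x))$ with $F(x^i)=0$. For a term $\tau$, let*
$$\Upsilon_\tau(F)=\Pr_x[F(x)=1\text{ and }\tau\subseteq\mathrm{Sens}_F(x)].$$

Section 3 gives the algorithm. Subsections 4.1 and 4.2 count hidden terms and prove Theorems 2 and 3. Subsection 4.3 shows how an approximation determines the exact terms. Subsection 4.4 proves Theorem 1 and Corollary 4, and Subsection 4.5 examines our hypotheses. Appendix 1 bounds the margins of random formulas. Appendix 2 covers sampling and running time.

## 3 The Algorithm for Finding $f$ Using $J_s$

Algorithm **Learn DNF** calls **Candidate Sets** (Figure 1) and passes the result to **Recover Terms** (Figure 2). Both use $N=\lceil C\gamma^{-2}\Lambda^4\rceil$, where $C$ is a large absolute constant.

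> **Function Candidate Sets**$(\gamma,\delta,d)$
>
> 1. Draw $N$ examples. Let $\tilde J_s$ be $J_s(f)$ computed from their empirical Fourier coefficients.
> 2. Set $S_0=\{\emptyset\}$. For $r=1,\dots,w$, set
> $$S_r=\{s\cup\{i\}: s\in S_{r-1},\ i\notin s,\ \tilde J_{s\cup\{i\}}\ge3\theta/4\}.$$
> Give up if more than $4(n+1)/\theta^2$ nonempty sets have been kept.
> 3. Return all sets of size at most $w$ that arise from a member of some $S_r$ by adding at most $d$ variables.

Figure 1: Listing the variable sets of possible terms.

> **Function Recover Terms**$(\mathcal S,\gamma,\delta)$
>
> 1. Draw $N$ new examples. Call a term $\tau$ *admissible* if $V(\tau)\in\mathcal S$ and no negative example satisfies $\tau$.
> 2. For at most $R=\lceil\gamma^{-1}\ln N\rceil+1$ rounds, choose an admissible term that covers the most positive examples not yet covered. Let $h$ be the OR of the chosen terms.
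> 3. Generate $N$ new uniform points. At each point $x$ with $h(x)=1$, give one vote to every subset of $\mathrm{Sens}_h(x)$.
> 4. Among the terms with at least $\gamma N/2$ votes, return those that are maximal under inclusion.

Figure 2: Extracting the exact terms.

The two guarantees below are proved in Appendix 2.

**Lemma 9.** *For every Boolean $f$,* **Candidate Sets** *takes time $\tilde O((n+1)^{\max\{3,d+1\}}\gamma^{-4})$ and returns $\tilde O((n+1)^{d+1}\gamma^{-2})$ sets. With probability at least $1-\delta/2$, they include every set of size at most $w$ that consists of a reachable set and at most $d$ more variables.*

**Lemma 10.** *On a family $\mathcal S$ of sets of size at most $w$,* **Recover Terms** *takes time $\tilde O(|\mathcal S|\gamma^{-2}+n\gamma^{-3})$. If $f$ has margin at least $\gamma$ and every $V(t_j)$ is in $\mathcal S$, it returns $\{t_1,\dots,t_m\}$ with probability at least $1-\delta/2$.*

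## 4 Finding the Terms from $J_s$

### 4.1 Observations about $J_s$

Fix any Boolean function $g$. For a term $t$ and a literal $\ell$, let
$$U_t=\{x:t(x)=1,\ g(x)=0\},\qquad u_t(\ell)=\Pr[x\in U_t\text{ and }\ell\text{ is false at }x].$$
Note that $u_t(\ell)=0$ for $\ell\in t$. At a quiet set, all the numbers $u_t(\ell)$ can be read approximately from $g$ alone.

**Observation 11.** *Let $s\subseteq V(t)$ be quiet for $g\vee t$. Then $|\hat g(s)|>\Pr[U_t]-\theta$. Moreover, every literal $\ell=(i,\sigma)$ satisfies*
$$\Big|\,u_t(\ell)-\tfrac12\big|\hat g(s)-\sigma\hat g(s\triangle\{i\})\big|\,\Big|<\theta .$$

**Proof:** Put $F=g\vee t=g+\mathbf 1_{U_t}$. Since $s\subseteq V(t)$, the character $\chi_s$ takes a single value $\eta=\pm1$ on $U_t$. Hence $\hat F(s)=\hat g(s)+\eta\Pr[U_t]$, which gives the first claim.

The indicator that $\ell$ is false is $(1-\sigma\chi_i)/2$. Multiplying it by $F\chi_s$ and taking expectations gives
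$$\tfrac12\big(\hat F(s)-\sigma\hat F(s\triangle\{i\})\big)=\tfrac12\big(\hat g(s)-\sigma\hat g(s\triangle\{i\})\big)+\eta\,u_t(\ell).$$
The left side is less than $\theta$ in absolute value, and the second claim follows. □

Consequently one set cannot hide two terms.

**Lemma 12.** *Let $t$ and $t'$ have margin at least $\gamma$ over $g$. If some $s\subseteq V(t)\cap V(t')$ is quiet for both $g\vee t$ and $g\vee t'$, then $t=t'$.*

**Proof:** Observation 11 gives
$$|u_t(\ell)-u_{t'}(\ell)|<2\theta\quad\text{for every literal }\ell. \tag{2}$$
Suppose $t\ne t'$. By symmetry we may assume there is a literal $\ell^*\in t'\setminus t$. Let $i$ be its variable.

Let $W\subseteq U_{t'}$ be the event in Definition 5 for $t'$, and let $W^*$ be the set of points of $W$ that satisfy $t$. By (2), each of the at most $w$ literals $\ell\in t$ has $u_{t'}(\ell)<2\theta$. Therefore
$$\Pr[W^*]\ge\gamma-2w\theta=2\theta .$$
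In particular some point satisfies both terms. So $t$ does not contain the negation of $\ell^*$, and $i\notin V(t)$.

Now take $x\in W^*$. The point $x^i$ satisfies $t$ and falsifies $\ell^*$. Also $g(x^i)=0$, because $x\in W$ and $i\in V(t')$. Flipping a bit preserves probability, so $u_t(\ell^*)\ge2\theta$. Since $u_{t'}(\ell^*)=0$, this contradicts (2). □

### 4.2 Bounding the Number of Hidden Terms

**Theorem 13.** *Every Boolean function $g$ hides at most $2/\gamma^2$ terms.*

**Proof:** For each hidden term $t$, choose a set $s\subseteq V(t)$ that is quiet for $g\vee t$. By Lemma 12, different terms receive different sets. By Observation 11, each chosen set has $|\hat g(s)|>\gamma-\theta\ge3\gamma/4$. Parseval's identity allows at most $16/(9\gamma^2)$ such sets. □

**Proof of Theorem 2:** The set of terms hidden by $g_j$ is determined by $(t_l)_{l\ne j}$. Conditioning on those terms and applying Theorem 13, we find that $g_j$ hides $t_j$ with probability at most $2\rho_j/\gamma^2$. So with probability at least $1-2\rho/\gamma^2$, this happens for no $j$.

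Fix such an $f$, and suppose its margin is at least $\gamma$. Since $f=g_j\vee t_j$, no subset of $V(t_j)$ is quiet for $f$. Hence every $V(t_j)$ is reachable. Lemmas 9 and 10 give the resource bounds and show that the output is correct with probability at least $1-\delta$. □

**Proof of Theorem 3:** We may assume $|b_j|\le w$ for all $j$, since otherwise the margin is always below $\gamma$. Fix an ordering of each $V(b_j)$, and let $s$ be one of its at most $w$ nonempty initial segments. By Lemma 12, there is at most one term $\tau$ such that $s\subseteq V(\tau)$, $\tau$ has margin at least $\gamma$ over $g_j$, and $s$ is quiet for $g_j\vee\tau$. This $\tau$ is determined by the other terms, so $t_j=\tau$ with probability at most $\rho_j$.

Outside an event of probability $w\rho$, margin at least $\gamma$ therefore implies that every $V(b_j)$ is reachable for $f$. Each $V(t_j)$ has at most $d$ more variables, so Lemmas 9 and 10 apply. □

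### 4.3 Approximating $\Upsilon_\tau(f)$ by $\Upsilon_\tau(h)$

The hypothesis $h$ may contain terms that are not in $f$. The next lemma lets us correct it.

**Lemma 14.** *Let $f$ have margin at least $\gamma$, and let $\tau$ be a term.*

*(a) If $\tau$ is a term of $f$, then $\Upsilon_\tau(f)\ge\gamma$. If $\tau$ is contained in no term of $f$, then $\Upsilon_\tau(f)=0$.*

*(b) For every Boolean $h$, $|\Upsilon_\tau(f)-\Upsilon_\tau(h)|\le\Pr[f\ne h]$.*

**Proof:** (a) Every point counted by the margin of $t_j$ is counted by $\Upsilon_{t_j}(f)$. If $f(x)=1$, then some $t_j$ is true at $x$ and stays true when a variable outside $V(t_j)$ is flipped. Thus $\mathrm{Sens}_f(x)\subseteq t_j$.

(b) Only points that satisfy $\tau$ are counted. Whether such a point $x$ is counted depends only on the values of the function on $\{x\}\cup\{x^i:i\in V(\tau)\}$. These sets are disjoint for different $x$ satisfying $\tau$, because such points differ outside $V(\tau)$. So each point counted for exactly one of $f$ and $h$ can be charged to its own point of disagreement. □

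### 4.4 Bounding the Margin of a Random Formula

The next two lemmas are proved in Appendix 1. We have not optimized the exponent in the first.

**Lemma 15.** *In the model of Theorem 1, let $B\ge(n+1)2^k/p$. With probability at least $1-1/B$, the list of distinct terms of $f$ has margin at least $B^{-200}$.*

**Lemma 16.** *In the model of Corollary 4, with probability $1-o(1)$, the margin is at least $2^{-O(k)}$ if $\lambda\le Ak$, and at least $2^{-(1+o(1))k}$ if $\lambda=o(k)$.*

**Proof of Theorem 1:** (a) Choose an integer $B\ge(n+1)2^k/(p\delta)$ within a constant factor of this bound, and set $\gamma=B^{-200}$. The conclusion of Lemma 15 fails with probability at most $1/B\le\delta/4$. We run the algorithms with confidence parameter $\delta/4$.

If $\binom nk\le12/(\delta\gamma^3)$, call **Recover Terms** on the family of all $k$-sets. Lemma 10, applied to the distinct terms, proves the claim.

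Otherwise run **Learn DNF** with $d=0$. In this case $m\le1/\gamma$. If not, the first $\lfloor1/\gamma\rfloor+1$ terms would be distinct with probability at least $1-2\gamma^{-2}/\binom nk>1/2$, contradicting Lemma 15 and Observation 6. Now $\rho=m/\binom nk$, and a repeated term occurs with probability at most $m^2/\binom nk$. By Theorem 2, the total probability of failure is at most
$$\frac\delta4+\frac\delta4+\frac{m^2+2m\gamma^{-2}}{\binom nk}\le\frac\delta2+\frac{3}{\gamma^3\binom nk}<\delta .$$
In both cases the time is $B^{O(1)}$.

(b) A monotone DNF whose terms all have width $k$ determines its set of terms. Fix $t_1,\dots,t_{m-1}$ and a function $h$. At most $\max\{m-1,1\}\le\frac12\binom nk$ choices of $t_m$ make $f$ equal to $h$. So an output computed without access to $t_m$ is correct with probability at most $1/2$.

Suppose the learner uses $Q$ examples. Relabeling them by $g_m$ changes its input with probability at most $Q2^{-k}$. Relabeling them all by $1$ changes its input with probability at most $Qp$. Either relabeling removes all access to $t_m$. Hence $3/4\le1/2+Q\min\{2^{-k},p\}$. □

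**Proof of Corollary 4:** In (a) and (b) we have $m\le\lambda2^k=2^{O(k)}$, so $\rho\le m(k/n)^{k/A}=2^{-\omega(k)}$. Apply Theorem 2 with $\delta=1/n$ and with $\gamma$ given by Lemma 16.

Sufficiency in (c) follows from (a). For necessity, split the sum (1) at $a=n/2-n^{2/3}$. Above this point $\pi_a\ge((a-k)/n)^k\ge(1-o(1))2^{-k}$. Hoeffding's inequality then gives
$$p\le e^{-2n^{1/3}}+e^{-(1-o(1))\lambda}.$$
If $\lambda/\log n$ is unbounded, $1/p$ is not polynomially bounded, and Theorem 1(b) applies. □

### 4.5 Observations about the Hypotheses

The entropy required in Theorem 2 is within a factor of three of the level at which the worst case returns.

**Observation 17.** *Fix $\epsilon>0$. Suppose a learner runs in time $\mathrm{poly}(n,1/\gamma)$ and finds the terms with probability $2/3$, for every distribution on formulas of margin at least $\gamma$ with all $\rho_j\le\gamma^{1-\epsilon}$. Then the terms of every fixed formula $f_0$ of margin at least $\gamma_0$ can be found with probability $1/2$ in time $\mathrm{poly}(n,1/\gamma_0)$.*

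**Proof:** We may assume that $\gamma_0\le1/2$ and that the terms of $f_0$ are nonempty. Definition 5 then gives $\Pr[f_0=0]\ge\gamma_0$. Take an odd number $v$ of new variables, and add to $f_0$ the $M\ge2^v/(v+1)$ minimal terms of their majority function. This list, and every nonempty sublist of it, has margin at least $\gamma=\gamma_02^{-v}$.

Delete $H=\lfloor\gamma_0M/10\rfloor$ uniformly random terms and put the rest in random order. Given the others, each term is uniform over $H+1$ possibilities. So $\rho_j\le10(v+1)\gamma/\gamma_0^2$, which is at most $\gamma^{1-\epsilon}$ for a suitable $v=O_\epsilon(\log(1/\gamma_0))$.

Since $f_0$ has at most $1/\gamma_0$ terms, none of them is deleted with probability at least $9/10$. Conditioned on this event, the examples can be simulated from examples of $f_0$, and the learner succeeds with probability at least $2/3-1/10>1/2$. □

The reduction preserves monotonicity, and it also works with statistical queries. A parity of $\log n$ unknown variables is a DNF of margin $1/n$, and such parities have no polynomial statistical query learner [2]. So with negations allowed, no statistical query learner meets the hypothesis of Observation 17.

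The margin cannot be dropped either, even for approximate learning.

**Observation 18.** *Let $f_0$ be any DNF on $n$ variables, and let $d\le n/12$. Form $f$ by taking $n4^d$ copies of each term and independently adding to each copy a uniformly random set of $d$ out of $n$ new variables. Then $\Pr_{f,x}[f(x)\ne f_0(x)]\le e^{-n/18}+e^{-n}$.*

**Proof:** We always have $f\le f_0$. Except with probability $e^{-n/18}$, at least $n/3$ of the new variables equal $1$. For such an $x$, the copies of a satisfied term remain satisfied independently, each with probability at least $((n/3-d)/n)^d\ge4^{-d}$. □

## 5 Future Work

The best constant in the entropy requirement remains open, since our bounds give $1$ and $3$. We also do not know whether one random variable per term suffices for exact learning at inverse polynomial margin. The proof of Theorem 3 shows that any given term then has its variable set on the candidate list with probability $1-O(\log n/n)$. This is too weak for a union bound over many terms.

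## APPENDIX 1

### A Standard Inequalities

We use $1-z\ge e^{-2z}$ for $0\le z\le3/4$. We also use Harris's inequality [8]: under a product measure on the cube, the probability of an intersection of decreasing events is at least the product of their probabilities.

**Observation 19.** *Let $T$ be a fixed set of at most $k$ variables, let $T'$ be a uniformly random $r$-set, and let $0<q\le1$. Then $\mathbf E\,q^{|T'\setminus T|}\le(q+k/n)^r$.*

**Proof:** Give weight $1$ to the variables of $T$ and weight $q$ to the rest. By Maclaurin's inequality, the average product of the weights of $r$ distinct variables is at most the $r$th power of the mean weight. That mean is at most $q+(1-q)k/n$. □

For $q=1/2$ we will use the sharper bound $((n+k)/2n)^r$ that this proof gives.

**Observation 20.** *Let $Z_1,Z_2,\ldots\in[0,1]$ be finitely many random variables, revealed in order. Suppose $\mathbf E[Z_l\mid\text{past}]\le\mu_l$ for constants with $\sum_l\mu_l\le\mu$. Then for $z>\mu>0$,*
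$$\Pr\Big[\sum_lZ_l>z\Big]\le(e\mu/z)^z .$$

**Proof:** For $\alpha>0$, convexity gives $\mathbf E[e^{\alpha Z_l}\mid\text{past}]\le\exp((e^\alpha-1)\mu_l)$. Iterate this bound and apply Markov's inequality with $e^\alpha=z/\mu$. □

### B The Margin for All $n$, $k$ and $m$

**Proof of Lemma 15:** Put $L=\ln B$, so that $k\le2L$. The point whose ones are exactly the variables of a term satisfies no different term. So the list of distinct terms always has margin at least $2^{-n}$. This settles the case $n<200L$, and we now assume $n\ge200L$.

*Choosing a bias.* Some $a$ contributes at least $p/(n+1)\ge e^{-L}$ to (1). For this $a$, both $2^{-n}\binom na$ and $(1-\pi_a)^m$ are at least $e^{-L}$. By Hoeffding's inequality the first bound gives $a\ge n/2-\sqrt{nL/2}$. The second gives $m\pi_a\le L$.

Let $q=1/2-\sqrt{L/n}$, so $1/4<q<1/2$. We have $2k/n\le4L/n\le0.29\sqrt{L/n}$ and $1/\sqrt2+0.29<1$. It follows that $q+k/n\le(a-k)/n$. Since $\pi_a\ge((a-k)/n)^k$,
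$$m(q+k/n)^k\le L. \tag{3}$$
In particular $m\le4^kL\le B^3$.

*Bounding the other terms.* Fix $j$ and condition on $t=t_j$. For $l\ne j$, let $Z_l=q^{|t_l\setminus t|}$ if $t_l\ne t$, and let $Z_l=0$ otherwise. These variables are independent and lie in $[0,1/2]$. By Observation 19 and (3), their means sum to at most $L$. Observation 20 gives
$$\Pr\Big[\sum_lZ_l>6L\Big]\le(e/6)^{6L}\le B^{-4}.$$
So with probability at least $1-1/B$, the sum is at most $6L$ for every $j$. Assume this holds.

Let $Y$ be the set of assignments to the variables outside $t$ that falsify $t_l\setminus t$ for every $t_l\ne t$. Let $\nu_q$ be the product measure in which each of these variables is $1$ with probability $q$. Harris's inequality gives
$$\nu_q(Y)\ge\prod_l(1-Z_l)\ge e^{-12L}.$$

*Returning to the uniform measure.* The density of $\nu_q$ with respect to $\nu_{1/2}$ has second moment $(1+(1-2q)^2)^{n-k}\le e^{4L}$. By Cauchy–Schwarz, $\nu_q(Y)^2\le e^{4L}\nu_{1/2}(Y)$. The margin of $t$ over the other distinct terms is therefore
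$$2^{-k}\nu_{1/2}(Y)\ge2^{-k}e^{-28L}\ge B^{-29}.\qquad\square$$

### C The Margin with Mixed Widths and Negations

**Proof of Lemma 16:** First choose $z>e\lambda$ such that $(e^2\lambda/z)^z\le4^{-k}$. If $\lambda\le Ak$, take $z=4e^2Ak$. If $\lambda=o(k)$, then $z=k/\sqrt{\log(k/\lambda)}=o(k)$ works for large $n$.

Fix $j$ and condition on $t=t_j$. Start with the set of assignments $y$ to the variables outside $V(t)$ in which at most half of the bits are $1$. Its density is at least $1/2$. Reveal the other terms one at a time. When $t_l$ is revealed, remove every $y$ that satisfies all literals of $t_l$ outside $V(t)$. Let $Z_l$ be the fraction of the current set that is removed, with $Z_l=0$ if the set is empty.

If $y$ survives, then $g_j$ is false at every point that extends $y$. So the margin of $t$ is at least $2^{-k-1}\prod_l(1-Z_l)$.

*The sum of the fractions is small.* Fix a $y$ in the initial set. A monotone $t_l$ removes $y$ only if all its variables lie in $V(t)$ or among the ones of $y$. These form a set of size at most $(n+k)/2$. A term with random signs removes $y$ with probability $\mathbf E\,2^{-|V(t_l)\setminus V(t)|}$, which we bound by the remark after Observation 19. In both cases the probability is at most
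$$\Big(\frac{n+k}{2n}\Big)^{k_l}\le e\,2^{-k_l},$$
because $k^2\le n$. Thus $\mathbf E[Z_l\mid\text{past}]\le e2^{-k_l}$, and Observation 20 gives $\Pr[\sum_lZ_l>z]\le4^{-k}$.

*No single fraction is large.* Suppose the fractions before step $l$ are each at most $3/4$ and sum to at most $z$. The current set then has density at least $e^{-2z}/2\ge2^{-3z-1}$. Call a variable *biased* if it takes one value on more than $3/4$ of this set. Under the uniform distribution on the set, a biased variable has entropy below $5/6$. By subadditivity of entropy, at most $6(3z+1)$ variables are biased.

If $Z_l>3/4$, then every variable of $t_l$ is biased or belongs to $V(t)$. Since $z=O(k)$ and $k\le\sqrt n$, the conditional probability of this is at most
$$\Big(\frac{k+18z+6}{n}\Big)^{k/A}=2^{-\omega(k)}.$$

Finally take a union bound over $j$ and $l$, using $m\le\lambda2^k=O(k2^k)$. Except with probability $m4^{-k}+m^22^{-\omega(k)}=o(1)$, for every $j$ the fractions are each at most $3/4$ and sum to at most $z$. The margin of $f$ is then at least $2^{-k-1}e^{-2z}$. □

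## APPENDIX 2

### A Sampling and Approximating $J_s$

**Proof of Lemma 9:** There are at most $(n+1)^{w+1}$ sets of size at most $w+1$. By Hoeffding's inequality, all their empirical coefficients are within $\theta/4$ of the true values, except with probability $2(n+1)^{w+1}e^{-N\theta^2/32}$. This is at most $\delta/2$ for large $C$.

On this event $|\tilde J_s-J_s(f)|\le\theta/4$ whenever $|s|\le w$. So every nonempty set that is kept has $J_s(f)\ge\theta/2$. Such a set differs in at most one element from a set whose coefficient has absolute value at least $\theta/2$. By Parseval's identity there are at most $4/\theta^2$ sets of the latter kind, so the function does not give up. Every tested set that is not quiet is kept. By induction on size, every reachable set is kept.

In any run, the rule for giving up limits the number of kept sets to $\tilde O(n\gamma^{-2})$. Each has at most $n$ extensions, each extension needs $n+1$ coefficients, and each coefficient takes time $\tilde O(\gamma^{-2})$. Step 3 multiplies the number of sets by at most $(n+1)^d$. □

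### B Recovering the Exact Terms in Polynomial Time

**Proof of Lemma 10:** The at most $1/\gamma$ terms of $f$ are admissible and cover all positive examples. Each greedy round therefore covers at least a $\gamma$ fraction of the positive examples that remain. Since $N(1-\gamma)^R<1$, the hypothesis $h$ agrees with all $N$ examples.

There are at most $T=(2n+1)^w$ terms of width at most $w$, and hence at most $(T+1)^R$ possible hypotheses. The probability that one with error above $\gamma/8$ agrees with all the examples is at most $(T+1)^Re^{-\gamma N/8}$. This is at most $\delta/4$ for large $C$, because $R\ln(T+1)=O(\gamma^{-1}\Lambda^2\ln N)$.

Now fix $h$. The fraction of points that vote for $\tau$ is an empirical estimate of $\Upsilon_\tau(h)$. Only terms of width at most $w$ receive votes, because $\mathrm{Sens}_h(x)$ is contained in a term of $h$. By Hoeffding's inequality all these estimates are accurate to within $\gamma/8$, except with probability $2Te^{-N\gamma^2/32}\le\delta/4$.

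Outside these two failure events, Lemma 14(b) puts every vote fraction within $\gamma/4$ of $\Upsilon_\tau(f)$. By Lemma 14(a), every term of $f$ passes the threshold $\gamma/2$, and everything that passes is contained in a term of $f$. No term of $f$ contains another. So the maximal terms that pass are exactly $t_1,\dots,t_m$.

For the running time, keep for each $s\in\mathcal S$ a table of counts indexed by its $2^{|s|}\le1/\gamma$ sign patterns. Entering an example, or marking it as covered, changes one entry in each table. A greedy round scans the tables and the examples once. Steps 1 and 2 thus take time $\tilde O(|\mathcal S|\gamma^{-2}+n\gamma^{-3})$.

In Step 3, each point needs $n+1$ evaluations of $h$ and casts at most $1/\gamma$ votes. In Step 4, at most $2/\gamma^2$ terms pass, and marking their proper subsets identifies the maximal ones. These two steps take time $\tilde O(n\gamma^{-3})$. □
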